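# The Price of Best-of-Both-Worlds in Linear Contextual Bandits with Log-Concave Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed linear contextual bandits with log-concave contexts in $\mathbb R^d$. Existing best-of-both-worlds algorithms have stochastic regret bounds of order $dK/\Delta_{\min}$ or larger, where $\Delta_{\min}$ is the minimum gap over the context space. We show that the optimal order is $K\sqrt d/\Delta_{\min}$, up to polylogarithmic factors. Our algorithm attains this rate and retains the adversarial guarantee of any given algorithm, up to a lower-order term $\widetilde{\mathcal O}(d^{1/4}\sqrt{KT})$. A matching lower bound holds for every algorithm with sublinear worst-case regret. The improvement requires an oblivious adversary: sublinear regret against adaptive adversaries forces stochastic regret $\widetilde\Omega(dK/\Delta_{\min})$.

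## 1 INTRODUCTION

In a $K$-armed linear contextual bandit, the expected loss of each arm is a linear function of a random context. A best-of-both-worlds (BoBW) algorithm must have polylogarithmic regret when these functions are fixed, and regret of order $\sqrt T$ when an adversary chooses them. Kuroki et al. (2024) gave the first such algorithms. Their Theorem 1 assumes log-concave contexts, and its stochastic bound assumes a positive gap $\Delta_{\min}$ over the whole context space.

Together, these two assumptions have a strong consequence. A log-concave distribution has convex support, and the optimal arm cannot change on a convex set without the gap vanishing. Hence a single arm is optimal everywhere. A learner who trusted the stochastic model could ignore the contexts and pay only $\mathcal O(K\ln T/\Delta_{\min})$. Any dependence on $d$ is therefore the cost of *checking* that ignoring the contexts is safe. How large must this cost be?

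The known bounds are at least linear in $d$, which is the cost of estimating the loss vectors. In this work, we show that the answer is $\sqrt d$ against oblivious adversaries, the model of Kuroki et al., and $d$ against adaptive ones.

**Table 1:** Regret for log-concave contexts, without polylogarithmic factors. Here $\bar d=1/\lambda_{\min}(\mathbb E[XX^\top])\ge d$ under the normalization $\|X\|_2\le1$, and $\Lambda^*$ is a cumulative second moment of the losses.

| reference | adversary | stochastic | adversarial |
|---|---|---|---|
| UCB without contexts | none | $K/\Delta_{\min}$ | linear |
| Kuroki et al. (2024), Thm. 1 | oblivious | $d^2K^2/\Delta_{\min}$ | $dK\sqrt{\Lambda^*}$ |
| Kuroki et al. (2024), Thm. 2 | oblivious | $\bar dK/\Delta_{\min}$ | $\sqrt{\bar dKT}$ |
| Kato and Ito (2023, 2025) | adaptive | $\bar dK/\Delta_{\min}$ | $\sqrt{\bar dKT}$ |
| **Theorem 1** | oblivious | $K\sqrt d/\Delta_{\min}$ | $\sqrt{\bar dKT}$ |
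| **Theorem 2** (lower bound) | oblivious | $K\sqrt d/\Delta_{\min}$ | any $o(T)$ |
| **Theorem 3** (lower bound) | adaptive | $dK/\Delta_{\min}$ | any $o(T)$ |

**Contributions.** We give an algorithm, TEST-LC, with stochastic regret $\widetilde{\mathcal O}(K\sqrt d/\Delta_{\min})$ for every log-concave context distribution (Theorem 1). No sparsity is assumed, and the gaps may vary with the context between $\Delta_{\min}$ and $2$. The algorithm retains the worst-case and corruption guarantees of earlier FTRL methods, up to polylogarithmic factors. It extends to mixtures of log-concave distributions, where the optimal arm may depend on the context (Corollary 1). We prove that the rate is optimal (Theorem 2), and that it is unattainable if robustness to adaptive adversaries is required (Theorem 3).

**Techniques.** A U-statistic can test whether a linear function equals a *given* one with about $\sqrt d$ samples. Here the gap functions are unknown, and learning them would seem to require $d$ samples. Our main observation is that they are nonnegative. Using a Gaussian comparison theorem of Bizeul and Klartag (2025), we show that the nonnegative linear functions of unit norm have polylogarithmic Gaussian width, even under non-uniform sampling.

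We also show that non-uniform sampling of a log-concave distribution degenerates in only logarithmically many directions. This turns mean-square guarantees into pointwise ones without losing a power of $d$, and yields an exploration design that shares the contexts among the $K$ arms.

**Related work.** The adversarial model is due to Neu and Olkhovskaya (2020), and Olkhovskaya et al. (2023) used log-concavity in it. Switching algorithms after a failed test, and paying for the detection delay with earlier negative regret, are ideas from Bubeck and Slivkins (2012) and Auer and Chiang (2016). Choosing an exploration distribution that balances estimated regret and variance follows Agarwal et al. (2014).

The $\sqrt d$ cost of testing in regression is classical (Ingster et al., 2010; Kong and Valiant, 2018). The closest uses in bandits concern model selection (Foster et al., 2019; Muthukumar and Krishnamurthy, 2022) and treatment-effect tests (Lee et al., 2023). Those works have stochastic losses and test whether coefficients vanish, whereas our null hypothesis has nonempty interior. Chatterji et al. (2020) obtain dimension-free regret when the losses do not depend on the context. In their model the arms share one parameter, so the test needs no suboptimal plays.

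Oblivious and adaptive adversaries have been separated in other problems (Auer and Chiang, 2016; Canonne et al., 2023; Qian and Wei, 2026).

## 2 PROBLEM STATEMENT

Let $d,K,T\ge2$. In round $t\in[T]$, the learner sees a fresh context $X_t\sim\mathcal D$, picks $A_t\in[K]$, and observes
$$\ell_t(X_t,A_t)=\langle X_t,\theta_{t,A_t}\rangle+\varepsilon_t(X_t,A_t).$$
The noise is drawn afresh in each round and has mean zero given the context. We allow noise in every regime, so that the regimes are nested. The regret is
$$R_T=\sup_{\pi:\mathcal X\to[K]}\mathbb E\sum_{t=1}^T\langle X_t,\theta_{t,A_t}-\theta_{t,\pi(X_t)}\rangle .$$

**Assumptions.** The distribution $\mathcal D$ has a log-concave density with compact support $\mathcal X\subset\mathbb R^d$. The learner knows $\mathcal D$ and $T$. All losses and their means lie in $[-1,1]$. Our upper bounds do not need the conditions $\|X\|_2\le1$ and $\|\theta_{t,a}\|_2\le1$ of Kuroki et al., and our lower bounds satisfy them.

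**Adversarial regime.** The vectors $\theta_{t,a}$ are arbitrary but fixed in advance. Only Theorem 3 concerns *adaptive* adversaries, who may use past contexts, actions and observed losses.

**Stochastic regime.** We have $\theta_{t,a}=\theta_a$, and at every $x\in\mathcal X$ the two smallest values of $\langle x,\theta_a\rangle$ differ by at least $\Delta_{\min}>0$. The sets on which the individual arms are optimal are closed, disjoint, and cover the connected set $\mathcal X$. Hence one arm $a^*$ is optimal everywhere.

**Corrupted stochastic regime.** There are $\theta_a$ as above with $\sum_t\max_{a,x}|\langle x,\theta_{t,a}-\theta_a\rangle|\le C$. The learner knows neither $\Delta_{\min}$ nor $C$.

**Additional notation.** For the upper bounds we change coordinates so that $\mathbb E[XX^\top]=I$. We identify $f\in\mathbb R^d$ with the function $x\mapsto\langle x,f\rangle$, and inequalities between functions hold on $\mathcal X$. The symbol $\mathbb E_X$ averages over a ghost sample $X\sim\mathcal D$ with everything else fixed. For a function $h$ and $q:\mathcal X\to[0,1]$, let
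$$\|h\|^2=\mathbb E_X[h^2],\qquad \|h\|_q^2=\mathbb E_X[qh^2],\qquad \Sigma_q=\mathbb E_X[qXX^\top].$$
For vectors, $\|\cdot\|$ is thus the Euclidean norm.

Set $L=\lceil c_0\ln(dKT)\rceil$, where $c_0$ is a sufficiently large absolute constant. The symbols $c$ and $\lesssim$ involve absolute constants independent of $c_0$, so we may assume that $L$ exceeds any of them. The notation $\widetilde{\mathcal O}$ hides powers of $L$.

## 3 WIDTHS AND EXPLORATION DESIGNS

This section collects the geometric tools. Their proofs are in Appendix B. Throughout, $q(x)$ represents the probability of exploring an arm at context $x$.

**Lemma 1.** Let $q:\mathcal X\to[0,1]$ have mean $N=\mathbb E_Xq\ge e^{-L/4}$. Then $\Sigma_q\preceq4L^2N\,I$, and at most $L$ eigenvalues of $\Sigma_q$ are smaller than $N/L^2$.

A *weight* is a measurable function $q:\mathcal X\to[e^{-L/8},1]$. Let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma_q$, and put $\zeta_i=(1-L^2\lambda_i/N)_+$. We define the *width* $w_q\ge0$ by
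$$w_q(x)^2=\frac{4L^4}{N}+2\sum_i\zeta_i\Big(\frac{\langle x,v_i\rangle^2}{\lambda_i}-\frac1N\Big).\tag{1}$$
It replaces the usual width $\|x\|_{\Sigma_q^{-1}}$, whose weighted second moment is $d$.

**Lemma 2.** For every weight $q$, we have $\|w_q\|_q^2=4L^4$ and $w_q\ge L^2/\sqrt N$. For every $f\in\mathbb R^d$, there is a function $\chi\ge0$ with
$$|f|\le\|f\|_q\,w_q+\chi,\qquad\|\chi\|\le e^{-L/4}\|f\|_q.\tag{2}$$
Consequently, for every $p:\mathcal X\to[0,1]$ with $\mathbb E_Xp\ge e^{-L/4}$,
$$\mathbb E_X|f|\le2\|f\|_q\,\mathbb E_Xw_q,\qquad\|f\|_p\le2\|f\|_q\|w_q\|_p.\tag{3}$$

The next lemma finds weights whose widths lie below prescribed functions, up to a slack common to all arms.

**Lemma 3.** Let $e^{-L/8}\le\gamma\le1/(2K)$, let $\rho>0$, and let $h_1,\dots,h_K\ge0$ be bounded functions. There are weights $p_a\ge\gamma$ with $\sum_ap_a\le1$, and a function $\omega\ge0$, such that for all $a$,
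$$\|h_a\|_{p_a}^2\le4L^4\rho^2+\gamma\|h_a\|^2,\qquad\rho\,w_{p_a}\le h_a+\omega,\qquad\|\omega\|^2\le8KL^4\rho^2.$$

The last lemma explains why the gaps can be learned from fewer than $d$ samples.

**Lemma 4.** For every weight $q$ and $\eta\in(0,1]$, the set $\{f\in\mathbb R^d:f\ge0,\ \|f\|_q\le1\}$ contains an $\eta$-net for $\|\cdot\|_q$ with at most $\exp(L^{11}/\eta^2)$ elements.

## 4 REGRET SUBLINEAR IN THE DIMENSION

**Proposed method.** TEST-LC works in epochs. In epoch $m$ it holds a candidate arm $b_m$ and a nonnegative guess $f_{m,a}$ for the gap function of each arm. It compares the arms with the candidate and tests the guesses after every round. If a test fails, it hands control to a fallback algorithm $\mathcal B$. The parameters are
$$\kappa=L^{14}\lceil\sqrt d\,\rceil,\quad n_m=2^mK\kappa,\quad\gamma_m=\frac{2^{-m}}K,\quad\alpha_m=L^82^{-m/2},\quad\rho_m=\frac{\alpha_m}{\sqrt K}.$$
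Thus $n_m\gamma_m=\kappa$ and $n_m\rho_m^2=L^{16}\kappa$. At most $L$ epochs start, and each has $\gamma_m\ge1/(KT)\ge e^{-L/8}$.

> **Algorithm 1: TEST-LC.** Set $b_1=1$ and $f_{1,a}=u_{0,a}=0$. For $m=1,2,\dots$:
>
> 1. **Design.** Put $h_{m,a}=(f_{m,a}+u_{m-1,a})/8+\alpha_m$. Obtain weights $p_{m,a}$ from Lemma 3 with $(\gamma_m,\rho_m,h_{m,a})$. Put $u_{m,a}=\rho_mw_{p_{m,a}}$. Write $\Sigma_{m,a}$ and $\|\cdot\|_{m,a}$ for the matrix and norm of $p_{m,a}$.
> 2. **Play and test.** In each of the next $n_m$ rounds:
>    - Draw $J_t=a$ with probability $p_{m,a}(X_t)$, and $J_t=0$ with the remaining probability. Draw a uniform sign $\sigma_t$.
>    - Play $J_t$ if $J_t\ne0$ and $\sigma_t=1$. Otherwise play $b_m$.
>    - For each $a$, set $Z_{t,a}=\mathbf 1[J_t=a]\,\big(2\sigma_t\ell_t(X_t,A_t)-f_{m,a}(X_t)\big)\,\Sigma_{m,a}^{-1/2}X_t$.
>    - Set $U_{t,a}=\sum_{s\ne s'}\langle Z_{s,a},Z_{s',a}\rangle$, summing over the rounds of this epoch so far.
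>    - If some $U_{t,a}>n_m^2\rho_m^2/8$, raise an *alarm* and run a fresh copy of $\mathcal B$ on all remaining rounds.
> 3. **Update.** Put $\hat g_{m,a}=f_{m,a}+n_m^{-1}\Sigma_{m,a}^{-1/2}\sum_tZ_{t,a}$, and choose $b_{m+1}\in\arg\min_a\mathbb E_X\hat g_{m,a}$. Let $f_{m+1,a}$ be the $\|\cdot\|_{m,a}$-projection of $\hat g_{m,a}$ onto
> $$\{f\in\mathbb R^d:\ 0\le f\le2,\ \|f-f_{m,a}\|_{m,a}\le\rho_m\}.\tag{4}$$

**Theoretical results.** Let $R^{\mathcal B}\ge0$ bound the regret of a fresh copy of $\mathcal B$ on every suffix of the loss sequence.

**Theorem 1.** For every fallback $\mathcal B$, the regret of TEST-LC in the stochastic regime is
$$R_T=\widetilde{\mathcal O}\Big(\frac{K\sqrt d}{\Delta_{\min}}\Big).$$
In the adversarial regime, $R_T\le\widetilde{\mathcal O}(d^{1/4}\sqrt{KT})+R^{\mathcal B}$. In the corrupted stochastic regime,
$$R_T\le\widetilde{\mathcal O}\Big(\frac{K\sqrt d}{\Delta_{\min}}+\sqrt{\frac{CK\sqrt d}{\Delta_{\min}}}\Big)+R^{\mathcal B}.$$

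**Remark 1.** FTRL-LC (Kuroki et al., 2024, Theorem 2) has adversarial regret $\widetilde{\mathcal O}(\sqrt{\bar dKT})$ and corrupted regret $\widetilde{\mathcal O}(\bar dK/\Delta_{\min}+\sqrt{C\bar dK/\Delta_{\min}})$. Taking it as $\mathcal B$ preserves both bounds.

**Remark 2.** A constant optimal policy alone does not give Theorem 1. If the contexts are uniform on the basis vectors, the problem consists of $d$ unrelated bandits. The cost is then linear in $d$ even when they share an optimal arm.

**Corollary 1.** Let $\mathcal D$ instead be a known mixture of $k$ compactly supported log-concave densities. There is an algorithm with stochastic regret $\widetilde{\mathcal O}(kK\sqrt d/\Delta_{\min})$ and adversarial regret $\widetilde{\mathcal O}(d^{1/4}\sqrt{kKT})+R^{\mathcal B}$.

**Regret analysis.** Let $\tau$ be the round of the alarm, or $T$ if there is none. An epoch is *completed* if all its rounds are played without an alarm. For a round $t\le\tau$ in epoch $m$, define
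$$g_{t,a}=\theta_{t,a}-\theta_{t,b_m},\qquad D_{t,a}=\Big\|\sum_{s\le t,\ s\text{ in epoch }m}(g_{s,a}-f_{m,a})\Big\|_{m,a}.$$
For a completed epoch, $\bar g_{m,a}$ denotes the average of $g_{t,a}$ over its rounds. Given the past, the expected regret against $\pi$ in round $t\le\tau$ is
$$r_t(\pi)=\frac12\sum_a\mathbb E_X[p_{m,a}\,g_{t,a}]-\mathbb E_X\big[g_{t,\pi(X)}(X)\big].\tag{5}$$
The following lemmas are proved in Appendix C.

**Lemma 5.** There is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which the following hold for all epochs $m$ and arms $a$.

- (a) Every round $t\le\tau$ of epoch $m$ has $D_{t,a}\le n_m\rho_m$. If $D_{t,a}\le n_m\rho_m/4$, arm $a$ does not trigger the alarm in round $t$.
- (b) If the epoch is completed, the error $e_{m,a}=\hat g_{m,a}-\bar g_{m,a}$ satisfies $|\mathbb E_Xe_{m,a}|\le L^{-10}\,\mathbb E_Xu_{m,a}$.
- (c) If the epoch is completed, every linear $f\ge0$ satisfies $|f^\top\Sigma_{m,a}e_{m,a}|\le L^{-9}\rho_m\|f\|_{m,a}$.

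**Lemma 6.** On $\mathcal G$, we have $\sum_{s\le t}r_s(\pi)\lesssim L^{10}\sqrt{K\kappa t}$ for all $t\le\tau$ and all $\pi$.

**Lemma 7.** On $\mathcal G$, in the corrupted stochastic regime,
$$\sum_{t\le\tau}r_t(a^*)\lesssim \frac{L^{21}K\kappa}{\Delta_{\min}}+L^{10}\sqrt{\frac{CK\kappa}{\Delta_{\min}}}.$$

**Lemma 8.** On $\mathcal G$, no alarm occurs in the stochastic regime.

**Proof of Theorem 1.** The complement of $\mathcal G$ contributes at most $2/T$. Conditioning on the history up to $\tau$ shows that the later rounds contribute at most $R^{\mathcal B}$. Lemma 6 therefore gives the adversarial bound.

In the corrupted regime, if $T\ge2C/\Delta_{\min}$, the constant policy $a^*$ is optimal for the whole sequence and Lemma 7 applies. Otherwise the adversarial bound implies the claim.

In the stochastic regime, apply Lemma 7 with $C=0$. By Lemma 8, the fallback is never used on $\mathcal G$. ∎

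## 5 LOWER BOUNDS

Let $k=d-1$ and $0<\Delta\le10^{-3}/\sqrt d$. Let $\mathcal D_0$ be uniform on
$$\Big[\tfrac14,\tfrac12\Big]\times\Big[-\tfrac1{2\sqrt k},\tfrac1{2\sqrt k}\Big]^k.$$
This distribution is log-concave, with $\|X\|_2\le1$ and $\bar d\le12d$. In the stochastic environment $\mathcal E_0$, losses take values in $\{-1,1\}$, and
$$\theta_1=0,\qquad\theta_a=(4\Delta,0,\dots,0)\quad(a\ge2).$$
Its minimum gap is $\Delta$. In both theorems below, the algorithm may know $\mathcal D_0$, $\Delta$ and $T$.

**Theorem 2.** Let $T\ge\sqrt d/\Delta^2$. Suppose that an algorithm has $R_T<\Delta T/40$ against every oblivious adversary with context distribution $\mathcal D_0$. Then its regret in $\mathcal E_0$ is at least $cK\sqrt d/(\Delta\ln T)$.

**Theorem 3.** Suppose that an algorithm has $R_T<\Delta T$ against every adaptive adversary with context distribution $\mathcal D_0$. Then its regret in $\mathcal E_0$ is at least $cKd/(\Delta\ln T)$.

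Both proofs (Appendix D) hide a random direction in the loss vector of one arm. The oblivious adversary keeps this direction fixed, so the learner only needs to detect its presence. The adaptive adversary subtracts the current posterior mean of the direction, as in the innovation process of filtering theory. On average over the direction, the observations then have exactly their law under $\mathcal E_0$, and the learner must explore enough to estimate the direction.

## 6 CONCLUSIONS

With log-concave contexts and a positive gap, the optimal stochastic regret is $K/\Delta_{\min}$ times a factor determined by the required robustness. Up to polylogarithmic terms, this factor is $1$ without robustness, $\sqrt d$ against oblivious adversaries, and $d$ against adaptive ones. The lower bounds cover $\Delta_{\min}\le10^{-3}/\sqrt d$. The adaptive rate is attained by earlier algorithms when $\bar d=\mathcal O(d)$.

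Our results concern statistical rates. TEST-LC uses exact expectations under $\mathcal D$, and we make no claim about its running time. The logarithmic factors are large and unoptimized: the stochastic bound carries $L^{35}$. It remains open to reduce them, to handle an unknown $\mathcal D$, and to combine the $\sqrt d$ rate with first- or second-order adversarial bounds.

## A USEFUL LEMMAS

Log-concavity is preserved by affine maps and by conditioning on a convex set. A random vector is *isotropic* if it has mean zero and identity covariance. We use the following known results.

**Fact 1** (Lovász and Vempala, 2007, Section 5). A real log-concave variable $Y$ with $\mathbb EY^2\le1$ satisfies $\mathbb P(|Y|>s)\le e^{1-s}$. An isotropic log-concave density on $\mathbb R^r$ is bounded by $2^{8r}r^{r/2}$.

Integrating the tail, and using Hölder's inequality for the second claim, gives for every linear $f$
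$$\big\|(|f|-L\|f\|)_+\big\|\le3e^{-L/2}\|f\|,\qquad\|f\|\lesssim\mathbb E_X|f|.\tag{6}$$

**Fact 2** (Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6). Let $Y$ be isotropic and log-concave in $\mathbb R^d$, $d\ge2$, and let $G$ be standard Gaussian. Every convex, positively homogeneous $F:\mathbb R^d\to[0,\infty)$ satisfies $\mathbb EF(G)\lesssim\ln d\cdot\mathbb EF(Y)$.

**Fact 3** (Sudakov–Fernique inequality and Sudakov minoration). Let $W(V)=\mathbb E\sup_{v\in V}\langle G,v\rangle$ be the Gaussian width of a bounded set $V$. Then $W(MV)\le\|M\|_{\rm op}W(V)$ for every matrix $M$. Every $\eta$-separated subset of $V$ has log-cardinality at most $cW(V)^2/\eta^2$.

## B APPENDIX FOR WIDTHS AND DESIGNS

### B.1 Proof of Lemma 1

By (6), $\|f\|_q\le(L\sqrt N+3e^{-L/2})\|f\|\le2L\sqrt N\|f\|$. This is the first claim.

Suppose that $L+1$ eigenvalues are below $N/L^2$. The span of their eigenvectors contains an $L$-dimensional subspace orthogonal to $\mathbb EX$. The projection $Y$ of $X$ onto this subspace is isotropic and log-concave, and $\mathbb E_X[q\|Y\|_2^2]<N/L$.

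The unit ball of $\mathbb R^L$ has volume at most $(2\pi e/L)^{L/2}$. By Fact 1, there is an absolute constant $c>0$ with $\mathbb P(\|Y\|_2\le c)\le e^{-L}\le N/2$. Hence $\mathbb E_X[q\|Y\|_2^2]\ge c^2N/2$, which is a contradiction for large $L$. ∎

### B.2 Proof of Lemma 2

Each summand in (1) has $q$-weighted mean zero, so $\|w_q\|_q^2=4L^4$. Let $\mathcal I=\{i:\zeta_i\ge1/2\}$. At most $L$ of the $\zeta_i$ are nonzero, so
$$w_q(x)^2\ge\frac{2L^4}N+\sum_{i\in\mathcal I}\frac{\langle x,v_i\rangle^2}{\lambda_i}.\tag{7}$$

Write $f=f'+f''$, where $f'$ is the orthogonal projection onto the span of $\{v_i:i\in\mathcal I\}$. Then $\|f\|_q^2=\|f'\|_q^2+\|f''\|_q^2$, and
$$|f'(x)|\le\|f'\|_q\Big(\sum_{i\in\mathcal I}\langle x,v_i\rangle^2/\lambda_i\Big)^{1/2}.$$
For $i\notin\mathcal I$ we have $\lambda_i>N/(2L^2)$. Therefore
$$|f''|\le\|f''\|_q\sqrt{2L^4/N}+\chi,\qquad\chi=(|f''|-L\|f''\|)_+.$$
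Adding these bounds and using Cauchy–Schwarz with (7) gives the first part of (2). The second part follows from (6) and $\|f''\|\le\|f\|\le e^{L/16}\|f\|_q$.

Finally, (3) follows from (2), because $w_q\ge1$ and hence $\|w_q\|_p\ge e^{-L/8}$. ∎

### B.3 Proof of Lemma 3

Let $\varphi(s)=\ln s-s+1$ for $0<s\le1$, and $\varphi(s)=0$ for $s>1$. This function is $C^1$, with $\varphi'(s)=(1-s)_+/s$. For a weight $q$ with mean $N$, put
$$\Psi(q)=4L^4\ln N+2\operatorname{tr}\varphi(L^2\Sigma_q/N).$$
Since $\mathrm d\operatorname{tr}\varphi(S)=\operatorname{tr}(\varphi'(S)\,\mathrm dS)$, the derivative of $\Psi$ at $q$ in direction $\delta$ is $\mathbb E_X[\delta\,w_q^2]$.

Maximize $\sum_a\big(\rho^2\Psi(p_a)-\|h_a\|_{p_a}^2\big)$ over the convex set $\{p:p_a\ge\gamma,\ \sum_ap_a\le1\}$. This set is weak-$*$ compact in $L_\infty(\mathcal D)^K$. The objective is a continuous function of finitely many integrals of $p$, so a maximizer exists. Put $H_a=\rho^2w_{p_a}^2-h_a^2$. First-order optimality gives, for every feasible $p'$,
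$$\sum_a\mathbb E_X[(p'_a-p_a)H_a]\le0.\tag{8}$$

Apply (8) with one coordinate replaced by $\gamma$. This yields
$$\mathbb E_X[(p_a-\gamma)h_a^2]\le\rho^2\|w_{p_a}\|_{p_a}^2=4L^4\rho^2,$$
which is the first claim.

Define $\omega^2=\max_a(H_a)_+$, so that the second claim holds. Let $p'$ give mass $\gamma$ to each arm and, where $\omega>0$, the remaining mass $1-K\gamma\ge1/2$ to a maximizer of $H_a$. Then (8) gives
$$\tfrac12\|\omega\|^2\le\sum_a\mathbb E_X[(p_a-\gamma)H_a]\le4KL^4\rho^2.\qquad∎$$

### B.4 Proof of Lemma 4

We compare the measure $q\,\mathrm d\mathcal D$, which need not be log-concave, with one that is. The set $S=\{x\in\mathcal X:w_q(x)^2\le8L^4/N\}$ is convex. Since $\|w_q\|_q^2=4L^4$, Markov's inequality gives $\mathbb E_X[q\mathbf 1_{S^c}]\le N/2$. Hence $\mathcal D(S)\ge N/2\ge e^{-L/4}$.

Put $A=\Sigma_q/N$ and $B=\mathbb E[XX^\top\mid X\in S]$. By (3) with $p=\mathbf 1_S$, we have $B\preceq32L^4A$. Lemma 1, applied to $q$ and to $\mathbf 1_S$, shows that $f^\top Af\le4L^4f^\top Bf$ on a subspace of codimension at most $L$. Choose coordinates in which $B=I$ and $A=\operatorname{diag}(\nu_i)$. At most $L$ of the $\nu_i$ exceed $4L^4$.

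We first bound the Gaussian width of
$$V_0=\{f:\ f\ge0\text{ on }S,\ f^\top Bf\le1\}.$$
Conditionally on $S$, write $X=\mu+\Gamma Y$, with $\Gamma$ symmetric and $Y$ isotropic and log-concave. The map $f\mapsto(\langle\mu,f\rangle,-\Gamma f)$ is a linear isometry into $\mathbb R^{d+1}$. For $f\in V_0$, nonnegativity gives
$$\langle-\Gamma f,Y\rangle\le\langle\mu,f\rangle\le1.$$
So the function $F(y)=\sup_{f\in V_0}\langle-\Gamma f,y\rangle$ satisfies $F(Y)\le1$. Fact 2 gives $W(V_0)\le1+\mathbb EF(G)\le L$.

The set in the lemma is isometric to $V=\{A^{1/2}f:f\ge0,\ f^\top Af\le1\}$, and every such $f$ lies in $6L^2V_0$. Since $V$ lies in the unit ball, the coordinates with $\nu_i>4L^4$ contribute at most $\sqrt L$ to $W(V)$. By Fact 3, the other coordinates contribute at most $2L^2\cdot6L^2\,W(V_0)$. Thus $W(V)\le13L^5$. By Fact 3 again, a maximal $\eta$-separated subset is a net of the required size. ∎

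## C APPENDIX FOR TEST-LC

### C.1 Proof of Lemma 5

Fix an epoch and an arm, drop their indices, and number the rounds of the epoch from $1$. Condition on the earlier epochs. For the analysis, continue this epoch past any alarm. The vectors $Z_t$ are then independent, with means
$$\mu_t=\Sigma^{1/2}(g_t-f),\qquad\|\mu_t\|\le4.$$
Put $\xi_t=Z_t-\mu_t$, $S_t=\sum_{s\le t}\xi_s$ and $M_t=\sum_{s\le t}\mu_s$. Note that $\|M_t\|=D_t$.

**A martingale bound.** Let $0<\|v\|\le\sqrt\gamma/(8L)$, and set $Y(x)=4|\langle\Sigma^{-1/2}v,x\rangle|$. Then $|\langle v,Z_t\rangle|\le\mathbf 1[J_t=a]\,Y(X_t)$ and $\mathbb E_X[pY^2]=16\|v\|^2$. Since $\Sigma\succeq\gamma I$, we also have $\|Y\|\le4\|v\|/\sqrt\gamma\le1/(2L)$. Splitting at $Y=1$ and using Fact 1 gives
$$\mathbb E_X[pY^2e^Y]\le16e\|v\|^2+c\,e^{-L}\|Y\|^2\lesssim\|v\|^2.$$
The inequality $e^y\le1+y+y^2e^{|y|}$ now yields $\mathbb Ee^{\langle v,\xi_t\rangle}\le e^{c\|v\|^2}$.

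Apply the maximal inequality to the exponential supermartingale with parameter $\sqrt{y/n}$. For predictable vectors $\|v_s\|\le1$ and $0<y\le\kappa/(64L^2)$, we obtain
$$\mathbb P\Big(\max_{t\le n}\Big|\sum_{s\le t}\langle v_s,\xi_s\rangle\Big|>c\sqrt{ny}\Big)\le2e^{-y}.\tag{9}$$
We use $y=L$ unless stated otherwise.

**Part (a).** Applying (9) to the coordinate vectors gives $\max_t\|S_t\|\le c\sqrt{ndL}$. Next apply it to $v_s=S_{s-1}/(c\sqrt{ndL})$, replaced by $0$ if its norm exceeds one. This gives
$$\max_t\Big|\sum_{s\le t}\langle S_{s-1},\xi_s\rangle\Big|\lesssim nL\sqrt d.$$
Because the adversary is oblivious, $M_t$ is deterministic under our conditioning. So (9) also gives, for each $t$,
$$\Big|\sum_{s\le t}\langle M_t-\mu_s,\xi_s\rangle\Big|\lesssim(D_t+4)\sqrt{nL}.$$
Insert these bounds in the identity
$$U_t=D_t^2-\sum_{s\le t}\|\mu_s\|^2+2\sum_{s\le t}\langle M_t-\mu_s,\xi_s\rangle+2\sum_{s\le t}\langle S_{s-1},\xi_s\rangle.$$
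We get
$$|U_t-D_t^2|\le\tfrac12D_t^2+cnL\sqrt d\le\tfrac12D_t^2+n^2\rho^2/64.$$
If $D_t\le n\rho/4$, then $U_t\le7n^2\rho^2/64$, which is below the threshold. If $U_t$ does not exceed the threshold, then $D_t\le0.6\,n\rho$. One more round adds at most $4\le0.4\,n\rho$, which covers the round of the alarm.

**Part (b).** The error is $e_{m,a}=\Sigma^{-1/2}S_n/n$. By (3), $\|\Sigma^{-1/2}\mathbb EX\|\le2\mathbb E_Xw_p$. Hence (9) gives
$$|\mathbb E_Xe_{m,a}|\lesssim\sqrt{L/(n\rho^2)}\;\mathbb E_Xu\le L^{-14}\,\mathbb E_Xu.$$

**Part (c).** Take the net of Lemma 4 with $\eta=d^{-1/4}$. Apply (9) to the image under $\Sigma^{1/2}$ of each net point, with $y=2L^{11}\sqrt d$. For every linear $f'\ge0$ with $\|f'\|_p\le1$, approximation by a net point gives
$$\frac{|\langle\Sigma^{1/2}f',S_n\rangle|}n\lesssim\sqrt{\frac{L^{11}\sqrt d}n}+d^{-1/4}\sqrt{\frac{dL}n}\lesssim L^{-19/2}\rho .$$
This implies (c) by homogeneity.

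A union bound gives total failure probability at most $cLK(d+T)e^{-L}\le T^{-2}$. ∎

### C.2 Two auxiliary lemmas

**Lemma 9.** The following hold deterministically in every epoch that starts.

- (i) $u_{m,a}\le(f_{m,a}+u_{m-1,a})/8+\omega_m$, where $\omega_m\ge0$ does not depend on $a$ and $\|\omega_m\|\le4L^2\alpha_m$.
- (ii) Both $\|f_{m,a}\|_{m,a}$ and $\|u_{m-1,a}\|_{m,a}$ are at most $24L^2\rho_m$, and $\mathbb E_Xp_{m,a}\le9L^4/K$.
- (iii) If $g\in\mathbb R^d$ and $\|g-f_{m,a}\|_{m,a}\le\rho_m$, then $\mathbb E_Xu_{m,a}\le\frac12\mathbb E_Xg+14L^2\alpha_m$.

*Proof.* Claim (i) is Lemma 3 with $\omega_m=\omega+\alpha_m$.

Since $\|f_{m,a}\|\le2$, claim (i) gives $\|u_{m,a}\|\le5L^{10}$ by induction. Hence $\|h_{m,a}\|\le L^{10}$. As $\gamma_mL^{20}=L^4\rho_m^2$, Lemma 3 gives $\|h_{m,a}\|_{m,a}\le3L^2\rho_m$. The three summands of $h_{m,a}$ are nonnegative, so each obeys the same bound. This proves (ii).

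We prove (iii) by induction and drop the index $a$. By (4), the claim for $m-1$ applies to $g=f_m$. It gives
$$\mathbb E_Xu_{m-1}\le\tfrac12\mathbb E_Xf_m+14\sqrt2L^2\alpha_m,$$
which also holds trivially for $m=1$. Then (i) gives $\mathbb E_Xu_m\le\frac14\mathbb E_Xf_m+7L^2\alpha_m$. By (3), $\mathbb E_Xf_m\le\mathbb E_Xg+2\mathbb E_Xu_m$. Rearranging proves the claim. ∎

On $\mathcal G$, Lemmas 5(a) and 9(ii) show that every initial segment of epoch $m$ ending by round $\tau$ satisfies
$$\Big\|\sum_sg_{s,a}\Big\|_{m,a}\le25L^2n_m\rho_m,\qquad\sum_s\mathbb E_X[p_{m,a}g_{s,a}]\le25L^2n_m\rho_m\sqrt{\mathbb E_Xp_{m,a}}.\tag{10}$$

**Lemma 10.** On $\mathcal G$, every completed epoch satisfies
$$\mathbb E_X\bar g_{m,b_{m+1}}\le\min_a\mathbb E_X\bar g_{m,a}+L^{-7}\alpha_{m+1}.$$

*Proof.* Let $a$ attain the minimum, let $b=b_{m+1}$, and put $z=\mathbb E_X(\bar g_{m,b}-\bar g_{m,a})$. Since $\bar g_{m,b_m}=0$, we have $\mathbb E_X\bar g_{m,a}\le0$ and $\mathbb E_X\bar g_{m,b}\le z$. By Lemma 5(a), Lemma 9(iii) applies to both averages. The choice of $b$ and Lemma 5(b) give
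$$z\le L^{-10}\,\mathbb E_X(u_{m,a}+u_{m,b})\le L^{-10}(z/2+28L^2\alpha_m).$$
Rearranging proves the claim. ∎

### C.3 Proof of Lemma 6

If $t\le n_1$, the trivial bound $2t\le2\sqrt{n_1t}$ suffices. Otherwise $t$ lies in an epoch $m\ge2$, and $n_m\le2t$. Put
$$\Lambda=\sum_{k\le m}n_k\alpha_k\lesssim L^8\sqrt{K\kappa t}.$$
Since $\sum_a\sqrt{\mathbb E_Xp_{k,a}}\le\sqrt K$, inequality (10) shows that the first terms of (5) sum to at most $13L^2\Lambda$.

For the second terms, fix $a$ and define the functions
$$Q=\sum_{k\le m}n_ku_{k,a},\qquad F=\sum_{k<m}n_kf_{k,a}.$$
Here $Q$ is the total deviation that the tests tolerate, and $F$ is the advantage over arm $a$ predicted for the earlier epochs. Lemma 5(a), inequality (2) and $f_{m,a}\ge0$ give
$$-\sum_{s\le t}g_{s,a}\le Q-F+\chi_a.$$
Similarly, (4) and (2) give
$$n_mf_{m,a}\le2n_{m-1}(f_{m-1,a}+u_{m-1,a})+\chi'_a\le2F+2Q+\chi'_a.$$
The remainders are nonnegative and satisfy $\|\chi_a\|+\|\chi_a'\|\le3e^{-L/4}\Lambda$.

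Now multiply Lemma 9(i) by $n_k$, sum over $k\le m$, and use $n_k=2n_{k-1}$:
$$Q\le\frac{F+n_mf_{m,a}+2Q}8+\sum_{k\le m}n_k\omega_k\le\frac{3F}8+\frac Q2+\frac{\chi'_a}8+\sum_{k\le m}n_k\omega_k.$$
Thus $Q-F\le2\sum_kn_k\omega_k+\chi'_a$. The functions $\omega_k$ are common to all arms, so
$$\mathbb E_X\max_a\Big(-\sum_{s\le t}g_{s,a}\Big)\le8L^2\Lambda+3Ke^{-L/4}\Lambda\le9L^2\Lambda.$$
Adding the two contributions proves the lemma. ∎

### C.4 Proof of Lemma 7

Write $\Delta=\Delta_{\min}$. Let $k_0$ be the first index with $n_{k_0}\ge4C/\Delta$ and $\alpha_{k_0}\le\Delta$. Then
$$n_{k_0}\lesssim C/\Delta+L^{16}K\kappa/\Delta^2.$$
By Lemma 6, the epochs up to $k_0+1$ contribute no more than the claimed bound.

In a completed epoch $k\ge k_0$, every $a\ne a^*$ satisfies
$$\bar g_{k,a}-\bar g_{k,a^*}\ge\Delta-2C/n_k\ge\Delta/2.$$
Lemma 10 then forces $b_{k+1}=a^*$. So every epoch $m\ge k_0+2$ that starts has $b_{m-1}=b_m=a^*$.

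Fix such an $m$ and an arm $a\ne a^*$. From $\bar g_{m-1,a}\ge\Delta/2$ and (10), we get $\sqrt{\mathbb E_Xp_{m-1,a}}\le50L^2\rho_{m-1}/\Delta$. Lemma 2 gives $u_{m-1,a}\ge\Delta/50$. Lemma 9(ii) then gives
$$\sqrt{\mathbb E_Xp_{m,a}}\lesssim L^2\rho_m/\Delta.$$

In this epoch $g_{t,a^*}=0$. By (5) and (10), the epoch contributes at most
$$cKL^4n_m\rho_m^2/\Delta=cL^{20}K\kappa/\Delta,$$
whether or not it is completed. There are at most $L$ epochs. ∎

### C.5 Proof of Lemma 8

Let $g_a^*=\theta_a-\theta_{a^*}$. Then $0\le g_a^*\le2$, and $g_{t,a}=g_a^*-g^*_{b_m}$ in epoch $m$.

We have $\mathbb E_Xg^*_{b_m}\le L^{-7}\alpha_m$. This is trivial for $m=1$ and follows from Lemma 10 otherwise. Since $g^*_{b_m}\ge0$, inequality (6) gives $\|g^*_{b_m}\|\lesssim L^{-7}\alpha_m$. By Lemmas 1 and 9(ii), for every $a$,
$$\|g^*_{b_m}\|_{m,a}\le\frac{6L^3}{\sqrt K}\|g^*_{b_m}\|\le L^{-3}\rho_m.\tag{11}$$

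We show by induction that
$$\|g_a^*-f_{m,a}\|_{m,a}\le\rho_m/8\quad\text{for all }a.\tag{12}$$
Together, (11) and (12) give $D_{t,a}\le n_m\rho_m/4$, so epoch $m$ raises no alarm.

For $m=1$, the left side of (12) is at most $2\sqrt{\mathbb E_Xp_{1,a}}\le6L^2/\sqrt K\le\rho_1/8$.

Assume (12) for $m$, and put $\delta=f_{m+1,a}-g_a^*$. Both $g_a^*$ and $f_{m+1,a}$ belong to the set (4). They are therefore nonnegative, with $\|\cdot\|_{m,a}$-norm at most $25L^2\rho_m$. The projection inequality, Lemma 5(c) applied to each of them, and (11) give
$$\|\delta\|_{m,a}^2\le\delta^\top\Sigma_{m,a}(\hat g_{m,a}-g_a^*)=\delta^\top\Sigma_{m,a}(e_{m,a}-g^*_{b_m})\le50L^{-7}\rho_m^2+L^{-3}\rho_m\|\delta\|_{m,a}.$$
Hence $\|\delta\|_{m,a}\le2L^{-3}\rho_m$. Finally, (3) and Lemma 9(ii) transfer this bound to the next design:
$$\|\delta\|_{m+1,a}\le4L^{-3}\|u_{m,a}\|_{m+1,a}\le96\rho_{m+1}/L\le\rho_{m+1}/8.\qquad∎$$

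### C.6 Proof of Corollary 1

In each round, draw a component label from its conditional distribution given $X_t$, and pass the round to a separate copy of TEST-LC for that component. At the first alarm of any copy, switch to a single copy of $\mathcal B$.

Conditionally on all labels, copy $j$ faces an oblivious sequence of length $T_j$ with i.i.d. log-concave contexts. Lemma 6 holds for every prefix, and $\sum_j\sqrt{T_j}\le\sqrt{kT}$. This gives the adversarial bound. In the stochastic regime, each component has its own optimal arm, so Lemmas 7 and 8 apply to each copy. At most $T$ copies are used, so their failure events contribute $\mathcal O(1)$. ∎

## D APPENDIX FOR LOWER BOUNDS

### D.1 An information bound

Put $\beta=24\Delta$ and $\lambda=2\ln T$. Write $X_t=(X_{t,0},Y_t/2)$, so that $Y_t$ is uniform on $[-k^{-1/2},k^{-1/2}]^k$.

Fix an arm $a\ge2$, and draw $v$ uniformly from $\{-1,1\}^k$. Modify $\mathcal E_0$ in one of two ways, keeping the losses in $\{-1,1\}$:
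$$\text{(O)}\quad\theta_{t,a}=(4\Delta,\,2\beta v),\qquad\qquad\text{(A)}\quad\theta_{t,a}=\big(4\Delta,\,2\beta(v-\hat v_{t-1})\big).$$
Here $\hat v_t=\mathbb E[v\mid\mathcal H_t]$, where $\mathcal H_t$ is the history of contexts, actions and losses in the environment concerned. Bayes' rule defines it recursively. For each fixed $v$, (O) is an oblivious adversary and (A) is an adaptive one.

All loss vectors have Euclidean norm at most $1/10$. The divergence between two signs with means $y,y'\in[-\frac12,\frac12]$ is at most $\frac43(y-y')^2$.

Let $I_t$ indicate that a loss of arm $a$ is observed in round $t$, and put $N_a=\sum_tI_t$. Hoeffding's inequality gives $\mathbb P(k\langle z,Y_t\rangle^2>s\|z\|_2^2)\le2e^{-s/2}$. Integrating over $s\ge\lambda$ shows that, whenever each $z_t$ is independent of $Y_t$,
$$\mathbb E\sum_tI_t\langle z_t,Y_t\rangle^2\le\frac1k\,\mathbb E\sum_t\|z_t\|_2^2\Big(\lambda I_t+\frac4T\Big).\tag{13}$$

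Only the observed losses of arm $a$ carry new information about $v$. Use the chain rule for mutual information, comparing each such loss with the sign whose mean omits the term $\beta\langle v,Y_t\rangle$. With (13), this gives
$$\mathrm I(v;\mathcal H_T)\le\tfrac43\beta^2(\lambda\,\mathbb EN_a+4).$$
Independence of the coordinates of $v$ and Pinsker's inequality give $\mathrm I(v;\mathcal H_T)\ge\frac12\mathbb E\|\hat v_T\|_2^2$. Hence, in both environments,
$$\mathbb E\|\hat v_T\|_2^2\le3\beta^2(\lambda\,\mathbb EN_a+4).\tag{14}$$
The same bound holds if the interaction is stopped early.

Finally, the variables $V_t=\langle v,Y_t\rangle$ are i.i.d. and symmetric, with $\mathbb EV_t^2=1/3$ and $\mathbb EV_t^4\le1/3$. The Hölder and Paley–Zygmund inequalities give
$$\mathbb E|V_t|\ge1/3,\qquad\mathbb P(V_t\le-1/6)\ge0.14.\tag{15}$$

Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation in $\mathcal E_0$. The regret there is at least $\Delta\sum_{a\ge2}\mathbb E_0N_a$, so it suffices to bound each $\mathbb E_0N_a$ from below.

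### D.2 Proof of Theorem 2

Let $\mathbb Q$ be the law under (O) with random $v$, and set
$$n=\Big\lfloor\frac{\sqrt k}{24\beta^2\lambda}\Big\rfloor\le\frac T{20}.$$
Stop the interaction when arm $a$ is selected for the $(n+1)$st time, before its loss is revealed. The stopped history determines whether $N_a\le n$ in the full interaction.

Given the past and the context, the mean loss of arm $a$ under $\mathbb Q$ differs from its mean under $\mathbb P_0$ by $\beta\langle\hat v_{t-1},Y_t\rangle$. Use the chain rule, (13), Doob's inequality and (14). The laws of the stopped history satisfy
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)\le\frac{4\beta^2}{3k}(\lambda n+4)\,\mathbb E\max_t\|\hat v_t\|_2^2\le\frac{16\beta^4(\lambda n+4)^2}k.$$
If $n\ge1$, this is at most $1/9$, because $\lambda\ge4$. If $n=0$, the two laws coincide. In either case, their total variation distance is below $1/4$.

Suppose that $\mathbb P_0(N_a\le n)\ge3/4$. Then $\mathbb Q(N_a\le n)\ge1/2$. By (15) and Chebyshev's inequality, with probability at least $3/4$ there are at least $T/10$ rounds with $V_t\le-1/6$. In these rounds, arm $a$ has mean loss at most $-2\Delta$, while all other arms have nonnegative mean loss.

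The instantaneous regret under (O) is nonnegative. So the regret averaged over $v$ is at least
$$\tfrac14\cdot2\Delta\cdot\tfrac T{20}=\tfrac{\Delta T}{40},$$
contradicting the hypothesis. Therefore $\mathbb E_0N_a\ge(n+1)/4\ge\sqrt k/(96\beta^2\lambda)$. Summing over $a\ge2$ proves the theorem. ∎

### D.3 Proof of Theorem 3

Under (A), we have $\mathbb E[v-\hat v_{t-1}\mid\mathcal H_{t-1},X_t,A_t]=0$. The law of a sign is determined by its mean. By induction on $t$, the history averaged over $v$ therefore has exactly the law $\mathbb P_0$. In particular, $\mathbb EN_a=\mathbb E_0N_a$, and the learner's expected total loss is nonnegative.

For each $v$, consider the fixed policy that plays $a$ when $V_t<0$ and plays arm $1$ otherwise. Since $\hat v_t$ is a martingale, (15) bounds its expected loss in round $t$, averaged over $v$:
$$\mathbb E\Big[\mathbf 1[V_t<0]\big(4\Delta X_{t,0}+\beta V_t-\beta\langle\hat v_{t-1},Y_t\rangle\big)\Big]\le\Delta-4\Delta+\beta\sqrt{\frac{\mathbb E\|\hat v_T\|_2^2}{3k}}.$$

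If $\mathbb E\|\hat v_T\|_2^2\le k/49$, the right side is at most $-\Delta$. Some $v$ would then give regret at least $\Delta T$, contradicting the hypothesis. So (14) implies
$$3\beta^2(\lambda\,\mathbb E_0N_a+4)>k/49.$$
Since $12\beta^2\le k/98$, we obtain $\mathbb E_0N_a\ge k/(294\beta^2\lambda)$. Summing over $a\ge2$ proves the theorem. ∎
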